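# Safe Q-Learning with Finite Lifetime Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

The MAXSAFE objective of Fan et al. (2025) asks for the largest discounted return among the policies that minimize the probability of ever crashing. Their convergence theorem requires every state-action pair to be tried infinitely often, so training accumulates infinite avoidable risk. It also requires a tolerance smaller than an unknown safety gap. We remove both requirements. We give a model-free masked Q-learning algorithm that, on every finite MDP and with probability at least $1-\delta$, converges to an exact MAXSAFE optimum and takes only finitely many actions that are not safest. On this event, the expected excess risk of the *entire infinite training run* is $\widetilde O(SA\log(1/\delta)/\Delta)$, where $\Delta$ is a relative safety gap unknown to the algorithm. The time scale of the MDP enters only through logarithms. A lower bound shows that this rate is optimal up to logarithmic factors, and that convergence with probability one forces infinite risk.

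## 1. Introduction

An agent that must be as safe as possible after training should also avoid needless crashes during training. Fan et al. (2025) address the first demand. They learn the least crash probability $\psi^*(s,a)$ attainable after each action, mask the actions that are not safest, and run Q-learning on the rest. Their main result, Theorem 4.4 of that paper, states that this converges to a MAXSAFE optimum under three conditions:

1. all state-action pairs are visited infinitely often;
2. the step sizes satisfy the Robbins–Monro conditions;
3. the masking tolerance $\kappa$ is below half of the smallest safety gap.

The first condition conflicts with the purpose of the mask, since the agent must repeat every dangerous action forever. It is not easy to drop. When some risk is unavoidable, a crash does not show that a mistake was made, and a safest action may be masked through bad luck. Finding one safest policy is also insufficient, because the return is maximized over all tied safest actions. Finally, crash probabilities are undiscounted, so estimation errors can accumulate over arbitrarily long trajectories.

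In this work, we keep the masked Q-update and change how the mask is learned and how actions are chosen. The resulting agent acts only inside its own mask and needs neither condition 1 nor condition 3. With probability $1-\delta$ it converges to an exact optimum, at a lifetime excess risk of $\widetilde O(SA\log(1/\delta)/\Delta)$ (Theorem 4.4 below). No learner can do better by more than logarithmic factors, and none can achieve finite risk with $\delta=0$ (Theorem 5.1).

The main tool is an inequality for arbitrary final segments of episodes (Theorem 4.3). Starting each segment at the first mistake bounds the risk. Starting it at the end of an exploratory prefix identifies the mask.

## 2. Related Work

**Convergence for Prioritized Safety.** The closest work is Fan et al. (2025), from which we take the objective, the function $\psi^*$ and the masked Q-update. Lexicographic Q-learning (Skalse et al., 2022) also assumes infinite visitation. Vanishing tolerances are discussed there and are used by Boone & Tuynman (2025). Recent convergence theorems cover reachability (Palasamudram et al., 2026; Chang & Bansal, 2026) and return maximization within a zero-risk set (Rao et al., 2026). They concern the limit of learning and not its lifetime risk.

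**Finite Exposure to Risk.** Castellano et al. (2021) bound exposure to unsafe actions in MDPs with probability-one constraints, and in bandits with a given risk threshold. Here the least attainable risk is unknown and may be positive.

**Regret Bounds.** Gap-dependent bounds for finite-horizon MDPs (Simchowitz & Jamieson, 2019) are polynomial in the horizon and grow with the training time. Bounds independent of the training time are known for bandits (Abbasi-Yadkori et al., 2011) and, with polynomial horizon factors, for linear MDPs (Zhang et al., 2024). Horizon-free bounds (Zhang et al., 2021; Zhou et al., 2026) grow as the square root of the number of episodes. Majumdar et al. (2024) obtain sublinear reach-avoid regret given the least transition probability. These results treat a single objective. We know of no earlier bound on the lifetime risk of learning a MAXSAFE optimum with unknown positive risk.

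**Estimation Techniques.** Our scalar estimator is the quantile of means of Cassel & Rosenberg (2026), which we analyze with the inequality of Feige (2006). Monotone variance-reduced value iteration goes back to Sidford et al. (2018). Chen et al. (2026) use dyadic value snapshots with a generative model, and control their variances through Bellman inequalities. We use both ideas online. We add a refresh clock driven by learning progress and an entropy bound on the increments (Lemma B.3).

## 3. Preliminaries

Consider an MDP with $S$ states, $A$ actions, transition kernel $P$, reward $r(s,a)$, discount $\gamma\in(0,1)$ and initial distribution $\rho$. Entering the unsafe set $\mathcal S_u$ is a *crash* and ends the episode. We assume $\rho(\mathcal S_u)=0$. The learner may also end an episode and restart from $\rho$. Write $P_{s,a}f=\sum_{s'}P(s'|s,a)f(s')$. The MAXSAFE problem is

$$\max_\pi\ \mathbb E_{\rho,\pi}\sum_t\gamma^t r(s_t,a_t)\qquad\text{s.t.}\qquad \pi\in\arg\min_{\pi'}\Pr\nolimits_{\rho,\pi'}[\text{crash}].\tag{1}$$

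Let $\zeta(s)$ be the least crash probability from $s$, so $\zeta=1$ on $\mathcal S_u$. For $s\notin\mathcal S_u$ put $\psi^*(s,a)=P_{s,a}\zeta$. The Bellman equation gives $\zeta(s)=\min_a\psi^*(s,a)$ (Puterman, 1994, Chapter 7). Define

$$g(s,a)=\psi^*(s,a)-\zeta(s),\qquad \mathcal C(s)=\{a:g(s,a)=0\}.$$

The actions in $\mathcal C(s)$ are *safest*. Let $\mathcal R$ be the set of states outside $\mathcal S_u$ that are reachable from $\rho$ by safest actions. Let $Q^*$ be the unique solution of

$$Q^*(s,a)=r(s,a)+\gamma P_{s,a}v^*,\qquad v^*(s)=\max_{a\in\mathcal C(s)}Q^*(s,a),$$

with $v^*=0$ on $\mathcal S_u$. An action attaining this maximum is *optimal*.

We measure the cost of training by the *lifetime excess risk*

$$G=\sum_{t=0}^\infty g(s_t,a_t),$$

where $t$ runs over all steps of all episodes. Under infinite visitation, $G=\infty$ whenever some action is not safest.

Two quantities appear in our bounds, and neither is given to the algorithm. The *relative gap* is

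$$\Delta=\min\Big\{\frac{g(s,a)}{\psi^*(s,a)}:s\in\mathcal R,\ a\notin\mathcal C(s)\Big\},$$

with $\Delta=1$ if the set is empty. Condition 3 of Fan et al. implies $\Delta>2\kappa$ whenever this set is nonempty. When crashes are rare, $\Delta$ can be far larger than the additive gap.

Call a step *risky* if $\psi^*(s_t,a_t)>0$. The *time scale* $\tau$ is the least number $\tau\ge2$ such that

$$\mathbb E[\text{number of risky steps}]\le\tau\Pr[\text{crash}]\tag{2}$$

for every initial state and every history-dependent policy.

**Lemma 3.1.** *In every finite MDP:*

(1) (Finite time scale). *$\tau<\infty$.*

(2) (Risk identity). *Every policy started at $s$ satisfies $\Pr[\text{crash}]=\zeta(s)+\mathbb E\sum_t g(s_t,a_t)$.*

(3) (Optimality). *A policy that takes optimal actions throughout $\mathcal R$ solves problem (1).*

Appendix B.1 contains the proof. Throughout, $C$ denotes a universal constant that may change from line to line.

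## 4. Learning the Action Masks with Finite Risk

### 4.1. Monotone Reachability Estimates

Step $t$ consists of a transition $(s_t,a_t,s'_t)$, and we write $P_t=P_{s_t,a_t}$. Episode $k$ ends at a crash or after $H_k$ steps. The cap $H_k$ is drawn independently and uniformly from $\{1,\dots,2^k\}$ and is not used in choosing that episode's actions. Let $e_k$ be the final state of episode $k$.

We maintain a nondecreasing table $\psi_t$ with $\psi_0=0$. Put $V_t(s)=\min_a\psi_t(s,a)$ outside $\mathcal S_u$, and $V_t=1$ on $\mathcal S_u$. To estimate $P_{s,a}V_t$, we split $V_t$ into increments. Define

$$x_t=\frac12\Big(\frac1S\sum_sV_t(s)+\frac t{t+1}\Big)\in[0,1),\qquad b_t^j=\lfloor2^jx_t\rfloor\quad(j\ge0).$$

Let $F(y)=V_u$, where $u$ is the first step with $x_u\ge y$. For the analysis, set $F(y)=\lim_tV_t$ if there is no such step. The snapshots and increments at *level* $j$ are

$$U_t^j=F(2^{-j}b_t^j),\qquad U_t^{-1}=0,\qquad D_t^j=U_t^j-U_t^{j-1}\ge0.$$

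The tables $U_t^0,\dots,U_t^j$ stay fixed while $b_t^j$ does. Since $x_t-x_{t-1}\ge1/(2t(t+1))$, we have $U_t^j=V_t$ once $2^j\ge2t(t+1)$. Hence $V_t=\sum_jD_t^j$, with $O(\log t)$ nonzero terms.

**Definition 4.1.** For each pair $(s,a)$ and level $j$, an estimate $q^j(s,a)$ starts at $0$ and processes samples in stages $i=0,1,\dots$. Stage $i$ collects

$$L_{j,i}=26\big\lceil6\ln(2^{2j+i+3}SA/\delta)\big\rceil$$

groups of $2^i$ fresh samples. The value of a group is its sum divided by $2^i+1$. When the stage ends, $q^j(s,a)$ becomes the $(L_{j,i}/26)$-th smallest group value. Whenever $b_t^j$ changes, all level-$j$ estimates restart from value $0$ and stage $0$.

At step $t$ we give the sample $D_t^j(s'_t)$ to $q^j(s_t,a_t)$ for every $j$, and then set

$$\psi_{t+1}(s_t,a_t)=\max\Big\{\psi_t(s_t,a_t),\ \min\Big\{1,\sum_jq^j(s_t,a_t)\Big\}\Big\}.\tag{3}$$

Other entries are unchanged. Levels with $D_t^j=0$ need no storage, so the method stores $O(SA\log t\cdot\log(SAt/\delta))$ numbers.

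Call the samples that one estimate receives between restarts a *stream*. Given the history at its start, a stream is an initial part of an i.i.d. sequence. Denote the mean and variance of that sequence by $\mu$ and $\sigma^2$.

For the analysis, the *corrected run* uses the same randomness as the actual run, but projects the output of each stage $i$ onto

$$\big[(\mu-\mu2^{-i}-8\sigma2^{-i/2})_+,\ \mu\big].\tag{4}$$

Let $\mathcal E$ be the event that no projection ever changes an output. The two runs coincide on $\mathcal E$.

**Lemma 4.2.** *We have $\Pr[\mathcal E]\ge1-\delta$. Let $q_t^j$ denote the estimates just before the samples of step $t$ are added. In the corrected run, $V_t\le\zeta$ and*

$$\sum_jq_t^j(s,a)\le\psi_t(s,a)\le P_{s,a}V_t\le\psi^*(s,a)\qquad(s\notin\mathcal S_u).\tag{5}$$

Appendix B.2 contains the proof.

A *selection* chooses at most one step $t_k$ in each of a fixed finite set of episodes. Whether $t_k=t$ must be determined by the history through $a_t$. The *segment* of a selected episode runs from $t_k$ to its last step. Let $\mathcal T$ be the union of the segments, and put

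$$z_k=\mathbb E\big[\zeta(e_k)\,\mathbb I[k\text{ is selected}]\big],\qquad Z=\sum_kz_k.$$

**Theorem 4.3.** (Segment inequality) *In the corrected run, for every selection and every $\eta\in(0,1]$,*

$$\mathbb E\Big[\sum_{t\in\mathcal T}g(s_t,a_t)+\sum_{k\text{ selected}}(\zeta-V_{t_k})(s_{t_k})\Big]\le\mathbb E\sum_{t\in\mathcal T}\big(\psi_t(s_t,a_t)-V_t(s_t)\big)+\eta Z+B(\eta),$$

*where $B(\eta)=C\,SA\ln(2/\delta)\ln^8(SA\tau/\eta)/\eta$.*

Appendix B.3 contains the proof. The term $B(\eta)$ does not depend on the number of episodes, on their lengths, or on how late the segments occur.

### 4.2. Safe Q-Learning inside the Learned Masks

Episodes are grouped into rounds $n=1,2,\dots$. Put

$$\kappa_n=n^{-1/2}\ln^6(en),\qquad m_n=\lceil\log_2n\rceil,$$

and let $\ell_n\le m_n$ be the exponent of the largest power of two dividing $n$. During round $n$, the mask and the output policy are

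$$\mathcal C_t(s)=\{a:\psi_t(s,a)\le(1+\kappa_n)V_t(s)\},\qquad\pi_t(s)\in\arg\max_{a\in\mathcal C_t(s)}Q_t(s,a).$$

At the $i$-th visit to $(s_t,a_t)$ we apply the masked update of Fan et al.:

$$Q_{t+1}(s_t,a_t)=(1-\beta_i)Q_t(s_t,a_t)+\beta_i\Big(r(s_t,a_t)+\gamma\max_{a\in\mathcal C_t(s'_t)}Q_t(s'_t,a)\Big).\tag{6}$$

The maximum is read as $0$ after a crash.

> **Algorithm 1** Safe Q-learning with finite lifetime risk
>
> **Require:** confidence $\delta$, step sizes $(\beta_i)$
>
> **Initialize:** $\psi_0=Q_0=0$
>
> **For** each round $n=1,2,\dots$:
>
> 1. Run one *probing* episode, whose first $\ell_n$ actions are uniform on $\mathcal C_t(s_t)$.
> 2. Run $m_n$ further episodes, whose first $m_n$ actions are $\pi_t(s_t)$.
>
> At all remaining steps of these episodes, take an action minimizing $\psi_t(s_t,\cdot)$. After every step, apply (3) and (6).

**Theorem 4.4.** *Let $\delta\in(0,1)$, and let $\beta_i\in(0,1]$ satisfy $\sum_i\beta_i=\infty$ and $\sum_i\beta_i^2<\infty$. On every finite MDP, $\Pr[\mathcal E]\ge1-\delta$ and Algorithm 1 has the following properties.*

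(1) (Convergence). *Almost surely on $\mathcal E$, we have $\psi_t(s,a)\to\psi^*(s,a)$ and $Q_t(s,a)\to Q^*(s,a)$ for all $s\in\mathcal R$ and $a\in\mathcal C(s)$. For all large $t$, $\mathcal C_t=\mathcal C$ on $\mathcal R$ and $\pi_t$ solves the MAXSAFE problem exactly.*

(2) (Training behavior). *Almost surely on $\mathcal E$, all but finitely many actions taken are safest. For every $h$, the fraction of episodes with a non-optimal action among their first $h$ steps tends to zero.*

(3) (Lifetime risk).

$$\mathbb E\big[G\,\mathbb I[\mathcal E]\big]\le C\,\frac{SA}{\Delta}\,\ln\frac2\delta\,\ln^{16}\frac{SA\tau}{\Delta}.\tag{7}$$

*If $Y_K$ counts the crashes in the first $K$ episodes, then $\mathbb E[Y_K\mathbb I[\mathcal E]]-K\,\mathbb E_\rho\zeta$ obeys the same bound for every $K$.*

Appendix B.4 contains the proof. Ties between safest actions are allowed. Convergence is asserted on the pairs that a safest policy can use. These determine the solution of (1), and all other pairs are visited only finitely often.

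## 5. Optimality of the Risk Bound

The following bound applies to any learner, with any memory and any rule for ending episodes.

**Theorem 5.1.** *Let $S\ge3$, $A\ge2$, $0<\Delta\le1/2$ and $0\le\delta\le1/100$. Consider the MDPs of this size with relative gap at least $\Delta$ and $\tau\le8$. Suppose that on each of them, with probability at least $1-\delta$, a learner's output solves (1) for all large $t$. Then on one of them the following hold.*

(1) *If $\delta>0$, every event $\mathcal E'$ of probability at least $1-\delta$ satisfies*

$$\mathbb E\big[G\,\mathbb I[\mathcal E']\big]\ge\frac{(S-2)(A-1)}{80\Delta}\ln\frac1\delta.$$

(2) *If $\delta=0$, then $G=\infty$ almost surely.*

Appendix A contains the proof. Thus (7) is optimal up to a power of $\ln(SA\tau/\Delta)$, and the failure probability in Theorem 4.4 cannot be removed.

## 6. Conclusions

An exact MAXSAFE optimum can be learned without infinite visitation and without knowing the safety gap. The optimal lifetime risk of doing so is $\widetilde\Theta(SA\log(1/\delta)/\Delta)$.

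The guarantee on the return is asymptotic, as in Fan et al. (2025), and we have not optimized constants or logarithms. The exponential episode caps are optional. Drawing $H_k$ from $\{1,\dots,k^2\}$ changes only Lemma B.1(c) and adds $O(\sqrt\tau)$ to (7).

## A. Why Some Risk Is Unavoidable

We prove Theorem 5.1 by a change of measure in the style of Mannor & Tsitsiklis (2004).

Take one unsafe state, one safe absorbing state, and $S-2$ equally likely initial states. All rewards are zero. Each action at an initial state either crashes or moves to the safe absorbing state. In the MDP $M$, action $1$ crashes with probability $(1-\Delta)/2$, and every other action crashes with probability $1/2$.

Fix an initial state $s$ and an action $a\ne1$. Obtain $M'$ by lowering the crash probability of this pair to $p'=(1-\Delta)^2/2\ge1/8$. Both MDPs belong to the stated class, and they have no optimal policy in common.

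Let $W$ be the event that the output is eventually always optimal for $M$. Then $\Pr_M[W]\ge1-\delta$ and $\Pr_{M'}[W]\le\delta$. Let $N$ be the total number of plays of $(s,a)$, and draw their outcomes in advance. The event $W\cap\{N\le n\}$ depends on these outcomes only through the first $n$.

The likelihood ratio of one outcome has second moment

$$1+\frac{(1/2-p')^2}{p'(1-p')}\le1+10\Delta^2$$

under $M'$. By Cauchy–Schwarz,

$$\Pr\nolimits_M[W,\ N\le n]\le\sqrt{\delta\,e^{10n\Delta^2}}.$$

If $\delta=0$, it follows that $N=\infty$, and hence $G=\infty$, almost surely in $M$.

Otherwise take $n=\lfloor\ln(1/\delta)/(20\Delta^2)\rfloor$. Then $\Pr_M[\mathcal E',\ N>n]\ge1-2\delta-\delta^{1/4}\ge1/2$. Each play of $(s,a)$ adds $\Delta/2$ to $G$, so this pair contributes at least $\ln(1/\delta)/(80\Delta)$. Summing over the $(S-2)(A-1)$ pairs finishes the proof. □

## B. Theoretical Proofs

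### B.1. Proof of Lemma 3.1

Let $p$ be the least positive transition probability. Set $X_0=\mathcal S_u$ and

$$X_{i+1}=X_i\cup\{s:P(X_i|s,a)>0\text{ for all }a\}.$$

These sets stabilize by $i=S-1$. Every state outside $X_{S-1}$ has an action that stays outside, so $\zeta=0$ there. From $X_i$, every policy crashes within $i$ steps with probability at least $p^i$.

A risky step enters $X_{S-1}$ with probability at least $p$. So with conditional probability at least $p^S$, it is one of the last $S$ steps of a trajectory that crashes. Summing over steps gives $p^S\,\mathbb E[\text{number of risky steps}]\le S\Pr[\text{crash}]$. This proves part (1).

With unsafe states absorbing and $g=0$ there, $\mathbb E\zeta(s_T)=\zeta(s)+\mathbb E\sum_{t<T}g(s_t,a_t)$. The left side differs from $\Pr[s_T\in\mathcal S_u]$ by at most the probability that step $T$ is risky. These probabilities are summable by part (1), so letting $T\to\infty$ gives part (2).

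By part (2), the feasible policies in problem (1) are exactly those that almost surely use only safest actions. They are the policies of the discounted MDP on $\mathcal R$ with action sets $\mathcal C(s)$, whose optimal action values are $Q^*$. This gives part (3). □

### B.2. Proof of Lemma 4.2

We use the following case of Feige (2006, Theorem 1): if $X_1,\dots,X_m$ are independent and nonnegative with mean $1$, then $\Pr[\sum_iX_i<m+1]\ge1/13$.

Fix a stream of the corrected run and extend it to an infinite i.i.d. sequence. Consider stage $i$, with $m=2^i$ and $L=L_{j,i}$.

By Feige's inequality, each group value is at most $\mu$ with probability at least $1/13$; this is trivial if $\mu=0$. The output exceeds $\mu$ only if fewer than $L/26$ groups have this property. By Chernoff's bound, that has probability at most $e^{-L/104}$.

A group with sample mean $\bar X$ has value at least $\mu-\mu/m-(\mu-\bar X)_+$. By Chebyshev's inequality, it falls below the interval (4) with probability at most $1/64<1/52$. The output falls below only if at least $L/26$ groups do. That has probability at most $e^{-L/156}$.

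Level $j$ has at most $SA\,2^j$ streams. Therefore

$$\Pr[\mathcal E^c]\le\sum_{j,i\ge0}SA\,2^j\cdot2e^{-L_{j,i}/156}\le\delta\sum_{j,i\ge0}2^{-j-i-2}=\delta.$$

We prove (5) and $V_t\le\zeta$ by induction. Both hold at $t=0$. By (4), the sum in (3) is at most $\sum_jP_tD_t^j=P_tV_t\le1$. So the first inequality of (5) holds after each update, and restarts only lower its left side. Moreover $\psi_{t+1}(s,a)\le P_{s,a}V_t\le P_{s,a}\zeta$, which gives $V_{t+1}\le\zeta$. Since $V_t\le V_{t+1}$, the other inequalities follow. □

### B.3. Proof of Theorem 4.3

All statements here concern the corrected run. Set

$$J=\lceil2\log_2(64SA\tau/\eta)\rceil,\qquad\xi=2^{-J},\qquad\lambda=\ln(1+1/\xi),\qquad L=L_{J,2J}.$$

Then $\lambda\le CJ$ and $L\le CJ\ln(2/\delta)$. Since $J+1\le2\cdot2^{J/2}$,

$$\big(2S+9(J+1)\big)\,\xi\tau\le20S\tau\,2^{-J/2}\le\eta/2.\tag{8}$$

**Lemma B.1.**

(a) *Let $f_t$ be tables that are determined before step $t$, are nondecreasing in $t$, and satisfy $0\le f_t\le\zeta$. Then $\mathbb E\sum_{t\in\mathcal T}(P_tf_t-f_t(s_t))\le Z$.*

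(b) *The expected number of risky steps in $\mathcal T$ is at most $\tau Z$.*

(c) *$\sum_k\Pr[e_k\notin\mathcal S_u,\ \zeta(e_k)>0]\le\log_2\tau+2$.*

*Proof.* (a) The event $t\in\mathcal T$ is determined before $s'_t$ is drawn, and the number of steps is bounded. So we may replace $P_tf_t$ by $f_t(s'_t)$ in expectation. Inside a segment, $f_t(s'_t)\le f_{t+1}(s_{t+1})$, so the sum over the segment is at most $\zeta(e_k)$.

(b) Condition on the history through $a_{t_k}$, and continue the segment forever with safest actions. By Lemma 3.1(2), the resulting policy crashes with probability equal to the conditional mean of $\zeta(e_k)$. Apply inequality (2).

(c) Episode $k$ consists of the first $H_k$ steps of an uncapped episode independent of $H_k$. On the stated event, step number $H_k+1$ of the uncapped episode is risky. By inequality (2), this has probability at most $\min\{1,\tau2^{-k}\}$. Sum over $k$. □

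On $[0,1]$ define $\varphi(x)=(x+\xi)\ln(1+x/\xi)-x$. Then $\varphi(0)=0$, $0\le\varphi'\le\lambda$ and $\varphi''(x)=1/(x+\xi)$. For a distribution $p$ on states and a table $Y$, write $pY$ for the mean and put

$$\Phi_p(Y)=p\,\varphi(Y)-\varphi(pY)\ge0.$$

**Lemma B.2.** *For $-1\le m<j$, we have $\mathbb E\sum_{t\in\mathcal T}\Phi_{P_t}(U_t^j-U_t^m)\le\lambda Z$.*

*Proof.* Write $U=U_t^j$, $U'=U_t^m$ and $Y=U-U'$. Each snapshot is zero or equals some $V_u$. So (5) gives $P_tU\ge U(s_t)$ and $P_tU'\ge U'(s_t)$. Hence

$$Y(s_t)-P_tY\le P_tU'-U'(s_t),$$

and the right side is nonnegative. Since $0\le\varphi'\le\lambda$,

$$\Phi_{P_t}(Y)\le P_t\varphi(Y)-\varphi(Y(s_t))+\lambda\big(P_tU'-U'(s_t)\big)=\lambda\big(P_tf_t-f_t(s_t)\big),$$

where $f_t=U'+\varphi(U-U')/\lambda$. This expression is nondecreasing in both $U$ and $U'$, and therefore in $t$. Also $0\le f_t\le U\le\zeta$. Apply Lemma B.1(a). □

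The next lemma is deterministic. A *block* is an integer interval $(c,c+2^d]\subseteq(0,2^j]$ with $2^d$ dividing $c$.

**Lemma B.3.** *Let $1\le j\le J$, let $0\le F_0\le\dots\le F_{2^j}\le1$ be tables, and let $p$ be a distribution on states. For $1\le b\le 2^j$ put*

$$D_b=F_b-F_{b-1},\qquad\omega_b=\xi+\max_{\text{blocks }(c,c']\ni b}\Phi_p(F_b-F_c).$$

*Then $\sum_b\operatorname{Var}_p(D_b)/\omega_b\le CJ^3$.*

*Proof.* Let $R(x,\mu)=\varphi(x)-\varphi(\mu)-\varphi'(\mu)(x-\mu)\ge0$, so that $\Phi_p(Y)=p\,R(Y,pY)$. We have

$$(x-\mu)^2\le4(\mu+\xi)R(x,\mu)+(x-2\mu-\xi)_+^2.$$

Indeed, the right side minus the left is convex in $x$, and it vanishes together with its derivative at $x=\mu$. With $\mu_b=pD_b$, this gives

$$\operatorname{Var}_p(D_b)\le4(\mu_b+\xi)\Phi_p(D_b)+2\int_\xi^1\mathbb I[\mu_b\le h/2]\;p(D_b-h)_+\,dh.\tag{9}$$

Singletons are blocks, so $\omega_b\ge\Phi_p(D_b)$. After division by $\omega_b$, the first terms in (9) therefore sum to at most $4\sum_b(\mu_b+\xi)\le8$.

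Fix $h\in[\xi,1]$. Call a block $(c,c']$ *light* if $p(F_{c'}-F_c)\le h/2$. At most $2/h$ blocks of each length are not light. A maximal light block is either the whole interval or one half of a block that is not light. So there are at most $1+4j/h$ maximal light blocks, and they cover every $b$ with $\mu_b\le h/2$.

Take $b$ in a light block $(c,c']$. Put $Y=F_b-F_c$ and $\mu=pY\le h/2$. For $x\ge h$,

$$R(x,\mu)\ge(x-h)\big(\varphi'(h)-\varphi'(\mu)\big)\ge(x-h)\ln\frac{h+\xi}{h/2+\xi}\ge\frac{x-h}4.$$

Let $w_b=p(D_b-h)_+$ and $W_b=\sum_{c<b'\le b}w_{b'}\le1$. The function $(x-h)_+$ is superadditive on nonnegative numbers. Thus $\Phi_p(Y)\ge p(Y-h)_+/4\ge W_b/4$, and

$$\sum_{b\in(c,c']}\frac{w_b}{\omega_b}\le4\sum_{b\in(c,c']}\frac{w_b}{\xi+W_b}\le4\int_0^1\frac{du}{\xi+u}=4\lambda.$$

After division by $\omega_b$, the second terms in (9) therefore sum to at most $2\int_\xi^14\lambda(1+4j/h)\,dh\le CJ^3$. □

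**Lemma B.4.** $\ \mathbb E\sum_{t\in\mathcal T}\big(P_tV_t-\psi_t(s_t,a_t)\big)\le\eta Z+C\,SAJ^7L/\eta$.

*Proof.* By (5), only risky steps contribute, and each contributes at most

$$P_t(V_t-U_t^J)+\sum_{j=0}^J\big(P_tD_t^j-q_t^j(s_t,a_t)\big).\tag{10}$$

The clock $x_t$ has advanced by less than $\xi$ since the snapshot $U_t^J$ was taken. Hence the first term is at most $2S\xi$. By (4), an estimate that has completed stage $2J$ contributes at most $9\xi$. By (8) and Lemma B.1(b), these two kinds of contribution total at most $\eta Z/2$ in expectation.

It remains to count the samples arriving in stages $0,\dots,2J$. Consider a stream $\alpha$ at a level $j\le J$, and let $\nu_\alpha$ be the number of risky steps of $\mathcal T$ that feed it. Stage $0$ has at most $L$ samples, and stage $i+1$ has at most $2^{i+1}L$. By (4), the stream contributes at most

$$L\mu_\alpha+\sum_{i<2J}\min\{\nu_\alpha,2^{i+1}L\}\big(\mu_\alpha2^{-i}+8\sigma_\alpha2^{-i/2}\big)\le C\big(JL\mu_\alpha+\sigma_\alpha\sqrt{L\nu_\alpha}\big).\tag{11}$$

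The inequality follows by summing geometric series on either side of $2^{i+1}L=\nu_\alpha$.

Fix a pair $(s,a)$, put $p=P_{s,a}$, and assign a weight $\omega_\alpha$ to each of its streams as follows.

- For $j\ge1$, put $F_b=F(b2^{-j})$. If $b=b_t^j$ is even, then $D_t^j=0$ and the stream can be ignored. If $b$ is odd, then $D_t^j=F_b-F_{b-1}$, and we use the weight $\omega_b$ of Lemma B.3. In this case the block of length $2^d\ge2$ containing $b$ has left endpoint $c=2^d\lfloor b/2^d\rfloor$, so $F_c=U_t^{j-d}$. The singleton block has the same left endpoint as the block of length two.
- Level $0$ has one stream, with increment $V_0$. Give it the weight $\xi+\Phi_p(V_0)$. Since $\varphi''\ge1/2$, its variance is at most four times its weight.

In both cases, at every step $t$ feeding $\alpha$,

$$\omega_\alpha\le\xi+\sum_{m=-1}^{j-1}\Phi_{P_t}(U_t^j-U_t^m).$$

Now sum over all pairs and all streams of one level. Telescoping and Lemma B.3 give the pathwise bounds

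$$\sum_\alpha\mu_\alpha\le SA,\qquad\sum_\alpha\frac{\sigma_\alpha^2}{\omega_\alpha}\le C\,SAJ^3.$$

Lemmas B.1(b) and B.2 give

$$\mathbb E\sum_\alpha\nu_\alpha\omega_\alpha\le\xi\tau Z+(J+1)\lambda Z\le CJ^2Z.$$

By Cauchy–Schwarz, $\mathbb E\sum_\alpha\sigma_\alpha\sqrt{\nu_\alpha}\le C\sqrt{SAJ^5Z}$. Summing (11) over the $J+1$ levels gives at most

$$C\,SAJ^2L+C\sqrt{SAJ^7LZ}\le\eta Z/2+C\,SAJ^7L/\eta.\qquad\square$$

*Proof of Theorem 4.3.* Put $\varepsilon_t=\zeta-V_t$. Then $0\le\varepsilon_t\le\zeta$, and $\varepsilon_t=0$ on $\mathcal S_u$. We have the identity

$$g(s_t,a_t)=\big[P_t\varepsilon_t-\varepsilon_t(s_t)\big]+\big[P_tV_t-\psi_t(s_t,a_t)\big]+\big[\psi_t(s_t,a_t)-V_t(s_t)\big].$$

In expectation, we may replace $P_t\varepsilon_t$ by $\varepsilon_t(s'_t)$. Over a segment with last step $u$, the first bracket then sums to

$$\varepsilon_u(e_k)-\varepsilon_{t_k}(s_{t_k})+\sum_{t=t_k}^{u-1}(V_{t+1}-V_t)(s_{t+1}).$$

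Across all segments, the terms $\varepsilon_u(e_k)$ have total expectation at most $\log_2\tau+2$, by Lemma B.1(c). The final sums total at most $S$, because each coordinate of $V_t$ is nondecreasing in $[0,1]$. Lemma B.4 bounds the second bracket. Finally, $C\,SAJ^7L/\eta+S+\log_2\tau+2\le B(\eta)$ for a suitable constant in $B$. □

### B.4. Proof of Theorem 4.4

We prove all claims for the corrected run, without restricting to $\mathcal E$. This suffices because the runs coincide on $\mathcal E$ and $G,Y_K\ge0$.

**Lifetime risk.** In each of the first $K$ episodes, select the first step whose action is not safest, if there is one. The excess risk of these episodes is $G_K=\sum_{t\in\mathcal T}g(s_t,a_t)$, which is a bounded random variable.

All earlier actions of a selected episode are safest, so $s_{t_k}\in\mathcal R$. By the definition of $\Delta$,

$$\zeta(s_{t_k})+g(s_{t_k},a_{t_k})\le g(s_{t_k},a_{t_k})/\Delta.$$

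Within an episode, $\zeta(s_t)$ is a submartingale with drift $g(s_t,a_t)$. Therefore

$$Z=\mathbb E\Big[\sum_{k\text{ selected}}\zeta(s_{t_k})+G_K\Big]\le\frac{\mathbb EG_K}{\Delta}.\tag{12}$$

In an episode $k$ of round $n$, the difference $\psi_t(s_t,a_t)-V_t(s_t)$ vanishes after the first $m_n$ steps. At each of those steps it is at most $\kappa_n\zeta(s_t)$. For a fixed position in the episode, the submartingale property gives $\mathbb E[\zeta(s_t)\mathbb I[t\in\mathcal T]]\le z_k$. With $u_n=m_n\kappa_n$, the episode thus contributes at most $u_nz_k$.

We have $u_nz_k\le\eta z_k+(u_n^2/\eta)\,\mathbb I[u_n>\eta]$. Since $u_n\le Cn^{-1/4}$, the condition $u_n>\eta$ forces $n\le(C/\eta)^4$. Round $n$ has $1+m_n$ episodes, and $(1+m_n)u_n^2\le C\ln^{15}(en)/n$. Hence

$$\mathbb E\sum_{t\in\mathcal T}\big(\psi_t(s_t,a_t)-V_t(s_t)\big)\le\eta Z+\frac{C\ln^{16}(2/\eta)}\eta.$$

Apply Theorem 4.3 with $\eta=\Delta/4$ and use (12):

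$$\mathbb EG_K\le\tfrac12\mathbb EG_K+B(\Delta/4)+C\ln^{16}(2/\Delta)/\Delta.$$

Rearranging and letting $K\to\infty$ proves (7). The crash bound follows from

$$\mathbb EY_K\le\sum_{k\le K}\mathbb E\zeta(e_k)=K\,\mathbb E_\rho\zeta+\mathbb EG_K.$$

**Accuracy at the probes.** Apply Theorem 4.3 to two selections in the probing episodes of rounds $n\le N$. In both, $Z\le N$.

- Select step number $\ell_n+1$, if it occurs. Every action in the segment minimizes $\psi_t$. So the errors $(\zeta-V_{t_k})(s_{t_k})$ have expected sum at most $\eta N+B(\eta)$.
- Select step number $\ell_n$, if $\ell_n\ge1$ and it occurs. Only this step can contribute to the first sum on the right of Theorem 4.3. Moving its contribution to the left shows that the errors $(\psi^*-\psi_{t_k})(s_{t_k},a_{t_k})$ obey the same bound.

Let $X_N$ be the total of both kinds of error. It is nonnegative and nondecreasing in $N$. Taking $\eta=N^{-1/2}\ln^4N$ for large $N$ gives $\mathbb EX_N=O(\sqrt N\ln^4N)$, with a constant depending on the MDP and $\delta$. Markov's inequality and the Borel–Cantelli lemma along $N=2^i$, followed by monotonicity, give almost surely

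$$X_N=O(\sqrt N\ln^{11/2}N)=o(N\kappa_{N+1}).\tag{13}$$

**Identification of the masks.** Write $\psi_\infty=\lim_t\psi_t\le\psi^*$.

*Claim.* For every $s\in\mathcal R$, almost surely $\mathcal C_t(s)=\mathcal C(s)$ for all large $t$. Moreover, each $a\in\mathcal C(s)$ is taken at $s$ infinitely often and satisfies $\psi_\infty(s,a)=\psi^*(s,a)$.

*Proof of Claim.* Take a shortest path $s^0,a^0,\dots,s^d=s$ from the support of $\rho$ that uses safest actions and transitions of positive probability. By induction on $d$, assume the claim for $s^0,\dots,s^{d-1}$.

Generate each episode from its own independent inputs. These are an initial state, a cap, and, for every position, a uniformly random ordering of the actions and a successor for each pair. A uniform action from the mask is obtained by taking its first member in the ordering.

Call a round *directed* if the inputs of its probing episode satisfy the following:

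- the initial state is $s^0$ and the cap exceeds $d$;
- for every $i<d$, the ordering at position $i+1$ begins with $a^i$, and the successor of $(s^i,a^i)$ at that position is $s^{i+1}$.

These events are independent across rounds, and their probabilities tend to a positive limit. Each set $\{n:\ell_n=i\}$ has positive density. By the strong law of large numbers, almost surely each of the following sets has positive density:

- the set $I$ of directed rounds with $\ell_n=d$;
- for each action $a$, the set $I_a$ of directed rounds with $\ell_n=d+1$ whose ordering at position $d+1$ begins with $a$.

By the induction hypothesis, in all late rounds of these sets, step number $d+1$ of the probing episode is taken at $s$.

Let $t$ lie in round $N+1$. By monotonicity of $V_t$, every late round of $I$ up to $N$ contributes at least $\zeta(s)-V_t(s)$ to $X_N$. So (13) gives $\zeta(s)-V_t(s)=o(\kappa_{N+1})$. The threshold $(1+\kappa_{N+1})V_t(s)$ therefore tends to $\zeta(s)$ and is eventually at least $\zeta(s)$. This includes the case $\zeta(s)=0$, in which the threshold is always zero.

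As $\psi_t$ increases to $\psi_\infty$, it follows that eventually

$$\mathcal C_t(s)=\{a:\psi_\infty(s,a)\le\zeta(s)\}\supseteq\mathcal C(s).$$

Any action $a$ in this limiting mask is taken at $s$ in all late rounds of $I_a$. Each such round contributes at least $(\psi^*-\psi_\infty)(s,a)$ to $X_N$. Since $X_N=o(N)$, we obtain $\psi^*(s,a)=\psi_\infty(s,a)\le\zeta(s)$. Thus $a\in\mathcal C(s)$, which proves the claim.

Algorithm 1 always acts inside its mask. By the claim, all late episodes use only safest actions and stay in $\mathcal R\cup\mathcal S_u$. Every episode is finite, so only finitely many actions are not safest.

**Convergence of the Q-values.** Starting from $w_0=0$, update an auxiliary table alongside (6) by

$$w_{t+1}(s_t,a_t)=(1-\beta_i)w_t(s_t,a_t)+\beta_i\gamma\big(v^*(s'_t)-P_tv^*\big).$$

A recursion of this form, with Robbins–Monro step sizes and bounded martingale-difference inputs, tends to zero almost surely (Tsitsiklis, 1994, Lemma 1). Hence $\|w_t\|\to0$, where $\|\cdot\|$ is the maximum norm over $s\in\mathcal R$ and $a\in\mathcal C(s)$.

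Put $y_t=Q_t-Q^*-w_t$. In all late episodes the masks are exact, so

$$|y_{t+1}(s_t,a_t)|\le(1-\beta_i)|y_t(s_t,a_t)|+\beta_i\gamma\big(\|y_t\|+\|w_t\|\big).$$

It follows that $\|y_{t+1}\|\le\max\{\|y_t\|,\ \gamma\|w_t\|/(1-\gamma)\}$, so $\bar y=\limsup_t\|y_t\|$ is finite. Every pair under consideration is updated infinitely often, and $\sum_i\beta_i=\infty$. The recursion therefore gives $\bar y\le\gamma\bar y$, so $\bar y=0$ and $\|Q_t-Q^*\|\to0$.

There are finitely many pairs, so $\pi_t(s)$ is optimal at every $s\in\mathcal R$ for all large $t$. Lemma 3.1(3) completes part (1).

Finally, in a late round $n$, the $m_n$ episodes that follow the probing episode take only optimal actions during their first $m_n$ steps. Since $m_n\to\infty$, this completes part (2). □
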